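\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for Gibbs Sampling in the
Generalized Labeled Multi-Bernoulli Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Vo, Vo
and Hoang that the Gibbs sampler for truncating the generalized labeled
multi-Bernoulli (GLMB) filtering density converges exponentially. Whereas
the original proof computes transition probabilities and then invokes two
general convergence theorems, the present one needs only a path of valid
associations and a matrix identity. It also yields a smaller bound, valid
in total variation, and a rate that can be read off the association
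weights. The joint prediction and update that the sampler implements is
derived directly from the system model.
\end{abstract}

\section{Introduction}

A multi-object tracker has to decide which objects exist and which
measurements they produced. In the random finite set (RFS) framework
\cite{Mahler}, the generalized labeled multi-Bernoulli (GLMB) filter
\cite{VV13,VVP14} keeps one term for each history of such decisions, and
must discard most of these terms to remain tractable.

Vo, Vo and Hoang \cite{VVH} merged the prediction and update of this
filter and selected the surviving terms by Gibbs sampling. Their main
guarantee \cite[Prop.~4]{VVH} is that the least two-step transition
probability $\beta$ of the sampler is positive, and that every $t$-step
transition probability lies within $(1-2\beta)^{\lfloor t/2\rfloor}$ of its
target value. The multi-sensor extension \cite{MultiSensor} takes its
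convergence proof from \cite{VVH}, and the multi-scan extension
\cite{MultiScan} adapts the same argument. Samplers of lower complexity
are developed in \cite{Shim}.

The argument in \cite{VVH}, which is the simplest earlier one that we know
of, has three stages. First, a case analysis factorizes the indicator of
the valid associations, from which the conditionals are derived. Second,
these conditionals are multiplied out to obtain the probabilities of
entering and leaving the zero vector. Third, the limit is identified by a
lemma of Roberts and Smith \cite{RS}, and the rate is taken from a theorem
of Gallager \cite[Thm.~4.3.1]{Gallager}.

In this paper we prove the full result without the factorization lemma,
the transition formulas or either cited theorem. Each coordinate update
is treated as resampling within a class of a partition. This makes both
the invariance of the target and the inequality $\beta>0$ immediate.
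Subtracting $\beta$ from every entry of the two-step matrix then gives the
bound, with $2\beta$ improved to $N\beta$, where $N\geq2$ is the number of
states. We also prove the joint prediction and update without passing
through the two separate GLMB recursions. Thus all three propositions of
\cite{VVH} are recovered.

The ingredients are not new. The route through the zero vector is the one
used in \cite{VVH}, and is familiar from the hard-core model
\cite{Haggstrom}. Removing a common lower bound from the rows of a
transition matrix is Doeblin's method, see \cite{Rosenthal} and
\cite[Thm.~4.9]{LPW}. Predicting a component one label at a time is an
idea found in \cite{Reuter,PMBM}, and a label-wise form of the recursion
appears in \cite{MultiScan}. Our contribution is the shorter proof
assembled from these ideas, together with the bounds it yields. No result
of these works is assumed.

Section~\ref{sec:bg} fixes the model. Section~\ref{sec:main} states the
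results, of which Proposition~\ref{prop:main} is the main one; the part on
Gibbs sampling can be read on its own. Section~\ref{sec:ex} works through
an example, Section~\ref{sec:concl} concludes, and the Appendix contains
the remaining proofs.

\section{Background}\label{sec:bg}

We follow the notation of \cite{VVH}. Thus $\{m{:}n\}=\{m,\dots,n\}$,
$\langle f,g\rangle=\int f(x)g(x)dx$, and $f^X=\prod_{x\in X}f(x)$. The
indicator of a set $S$ is $1_S$, and $\delta_Y[X]$ equals $1$ if $X=Y$ and
$0$ otherwise. A map or vector is \emph{positive 1-1} if it takes no
positive value twice. The subscript $+$ refers to the next time.

\subsection{Labeled RFS}

A multi-object state $\mathbf X$ is a finite set of pairs $(x,\ell)$, where
$x\in\mathbb X$ is a kinematic state and $\ell$ is a label from a countable
set $\mathbb L$. Let $\mathcal L(\mathbf X)$ be its set of labels, and let
$\Delta(\mathbf X)$ be $1$ if no label is repeated and $0$ otherwise.

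Densities are taken with respect to the set integral \cite{Mahler}. The
factor $1/n!$ in that integral cancels the $n!$ orderings of $n$ distinct
labels. Hence the density of a labeled RFS at $\mathbf X$ is the
probability of the label set $\mathcal L(\mathbf X)$ times the conditional
joint density of the kinematic states. In particular, the $\delta$-GLMB
density
\begin{equation}\label{eq:glmb}
\boldsymbol\pi(\mathbf X)=\Delta(\mathbf X)\sum_{I,\xi}\omega^{(I,\xi)}
\delta_I[\mathcal L(\mathbf X)]\,[p^{(\xi)}]^{\mathbf X}
\end{equation}
describes the following experiment. Draw a finite label set $I$ and a
discrete index $\xi$ with probability $\omega^{(I,\xi)}$. Then give the
labels $\ell\in I$ independent states with densities
$p^{(\xi)}(\cdot,\ell)$.

\subsection{Multi-object system model}

An object $(x,\ell)$ survives with probability $P_S(x,\ell)$, in which case
it keeps its label and its next state has density $f_+(\cdot|x,\ell)$. Each
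label $\ell$ in a set $\mathbb B_+$, disjoint from $\mathbb L$, is born with
probability $r_{B,+}(\ell)$ and state density $p_{B,+}(\cdot,\ell)$, where
$\sum_\ell r_{B,+}(\ell)<\infty$. Given the current multi-object state,
different labels behave independently.

The measurement set $Z_+=\{z_1,\dots,z_M\}$ has the standard likelihood
\begin{equation}\label{eq:lik}
g(Z_+|\mathbf X)\propto\sum_{\theta\in\Theta(\mathcal L(\mathbf X))}\;
\prod_{(x,\ell)\in\mathbf X}\psi^{(\theta(\ell))}(x,\ell),
\end{equation}
with a constant that does not depend on $\mathbf X$. Here $\Theta(L)$ is
the set of positive 1-1 maps $L\to\{0{:}M\}$, $\psi^{(0)}=1-P_D$, and
$\psi^{(j)}=P_D\,g(z_j|\cdot)/\kappa(z_j)$ for $j\geq1$, where $P_D$ is the
detection probability, $g(z|\cdot)$ the single-object likelihood and
$\kappa$ the clutter intensity.

\section{Direct analysis of the GLMB filter}\label{sec:main}

\subsection{Joint prediction and update}

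Survivals and births can be described by the same two quantities. For
$\ell\in\mathbb L$ define
\begin{align*}
r^{(\xi)}(\ell)&=\langle P_S(\cdot,\ell),p^{(\xi)}(\cdot,\ell)\rangle,\\
\bar p^{(\xi)}(x,\ell)&=
\frac{\langle P_S(\cdot,\ell)f_+(x|\cdot,\ell),p^{(\xi)}(\cdot,\ell)\rangle}
{r^{(\xi)}(\ell)},
\end{align*}
and on $\mathbb B_+$ let $r^{(\xi)}=r_{B,+}$ and $\bar p^{(\xi)}=p_{B,+}$.
Further, let
\begin{align}
\bar\psi^{(\xi,j)}(\ell)&=
\langle\bar p^{(\xi)}(\cdot,\ell),\psi^{(j)}(\cdot,\ell)\rangle,\notag\\
p^{(\xi,j)}(x,\ell)&=
\bar p^{(\xi)}(x,\ell)\,\psi^{(j)}(x,\ell)/\bar\psi^{(\xi,j)}(\ell).
\label{eq:single}
\end{align}
A density whose denominator vanishes receives zero weight below and may be
chosen arbitrarily.

\begin{proposition}\label{prop:joint}
If the current filtering density is \eqref{eq:glmb}, then the next one is
proportional to
\begin{multline}\label{eq:joint}
\Delta(\mathbf X)\sum_{I,\xi,I_+,\theta}\omega^{(I,\xi)}\,
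w^{(I,\xi,I_+,\theta)}\,\delta_{I_+}[\mathcal L(\mathbf X)]\\
\times\prod_{(x,\ell)\in\mathbf X}p^{(\xi,\theta(\ell))}(x,\ell),
\end{multline}
where $I_+$ runs over the finite subsets of $I\cup\mathbb B_+$,
$\theta\in\Theta(I_+)$, and
\begin{multline}\label{eq:weight}
w^{(I,\xi,I_+,\theta)}=[1-r^{(\xi)}]^{(I\cup\mathbb B_+)-I_+}\\
\times\prod_{\ell\in I_+}r^{(\xi)}(\ell)\,\bar\psi^{(\xi,\theta(\ell))}(\ell).
\end{multline}
\end{proposition}

The proof is in the Appendix. Separating the labels of $I$ from those of
$\mathbb B_+$ in \eqref{eq:weight} gives the formula of
\cite[Prop.~1]{VVH}, where the restriction $I_+\subseteq I\cup\mathbb B_+$
is implicit.

\subsection{The truncation problem}

Fix $(I,\xi)$ and, as in \cite{VVH}, let
$I\cup\mathbb B_+=\{\ell_1,\dots,\ell_P\}$ be finite. Encode $(I_+,\theta)$
by the vector $\gamma$ with $\gamma_i=\theta(\ell_i)$ if $\ell_i\in I_+$,
and $\gamma_i=-1$ otherwise. This is a bijection onto the positive 1-1
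vectors in $\{-1{:}M\}^P$. The weight \eqref{eq:weight} becomes
$\prod_i\eta_i(\gamma_i)$, where
\[
\eta_i(j)=\begin{cases}
1-r^{(\xi)}(\ell_i),&j=-1,\\
r^{(\xi)}(\ell_i)\,\bar\psi^{(\xi,j)}(\ell_i),&j\geq0.
\end{cases}
\]
Significant terms of \eqref{eq:joint} can therefore be found by sampling
$\gamma$ in proportion to this product.

\subsection{Gibbs sampling}

Let $P\geq1$ and $M\geq0$, and let the weights $\eta_i(j)$, for
$i\in\{1{:}P\}$ and $j\in\{-1{:}M\}$, be arbitrary positive numbers.
Positivity is also the standing assumption in \cite{VVH}. Let $\Gamma$ be
the set of positive 1-1 vectors in $\{-1{:}M\}^P$, and $N=|\Gamma|$. The
target distribution is
\begin{equation}\label{eq:target}
\pi(\gamma)\propto\prod_{i=1}^P\eta_i(\gamma_i),\qquad\gamma\in\Gamma.
\end{equation}

Partition $\Gamma$ into \emph{$n$-classes}, two vectors being in the same
class when they agree outside coordinate $n$. Redrawing coordinate $n$ from
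its conditional under $\pi$ is the transition
\begin{equation}\label{eq:Kn}
K_n(\gamma,\gamma')=1_C(\gamma')\,\frac{\pi(\gamma')}{\pi(C)},
\end{equation}
where $C$ is the $n$-class of $\gamma$. One step, or \emph{sweep}, of the
Gibbs sampler has transition matrix
\[
K=K_1K_2\cdots K_P.
\]
The next statement is \cite[Prop.~3]{VVH}, in the form given in
\cite{Shim}. It confirms that $K$ is the chain of \cite{VVH}, where
$K^t(\gamma,\gamma')$ is written $\pi^t(\gamma'|\gamma)$.

\begin{proposition}\label{prop:cond}
Call $j$ \emph{taken} if $j>0$ and $j=\gamma_i$ for some $i\neq n$. From
$\gamma\in\Gamma$, the update $K_n$ chooses the new value $j$ of coordinate
$n$ among those not taken, with probability proportional to $\eta_n(j)$.
\end{proposition}

\textbf{Proof:} Replacing $\gamma_n$ by $j$ gives an element of $\Gamma$
exactly when $j$ is not taken. The factors $\eta_i(\gamma_i)$, $i\neq n$,
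are constant on $C$ and cancel in \eqref{eq:Kn}. $\square$

\medskip
We now state the main result, which contains \cite[Prop.~4]{VVH}. Write
$K^t(\gamma,A)=\sum_{\gamma'\in A}K^t(\gamma,\gamma')$.

\begin{proposition}\label{prop:main}
The number $\beta=\min_{\gamma,\gamma'\in\Gamma}K^2(\gamma,\gamma')$ is
positive, and for all $t\geq0$, $\gamma\in\Gamma$ and $A\subseteq\Gamma$,
\begin{equation}\label{eq:tv}
|K^t(\gamma,A)-\pi(A)|\leq(1-N\beta)^{\lfloor t/2\rfloor}.
\end{equation}
In particular, the sampler converges exponentially to $\pi$ from every
initial state, and
\begin{equation}\label{eq:vvh}
\max_{\gamma,\gamma'\in\Gamma}|K^t(\gamma,\gamma')-\pi(\gamma')|
\leq(1-2\beta)^{\lfloor t/2\rfloor}.
\end{equation}
\end{proposition}

Here $0^0=1$. The proof, given in the Appendix, rests on two observations.
One sweep can erase any vector and the next can write any other. Moreover,
a difference of two probability vectors does not detect a constant
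subtracted from every entry of $K^2$.

The constant $\beta$ is defined through an $N\times N$ matrix. The same
calculation, applied to a single sweep, gives a rate that takes only
$\mathcal O(P(M+2))$ operations to evaluate.

\begin{corollary}\label{cor:explicit}
Let $q_n(j)=\eta_n(j)/\sum_{k=-1}^M\eta_n(k)$ and
$\alpha=\prod_{n=1}^P(q_n(-1)+q_n(0))$. For all $t\geq0$,
$\gamma\in\Gamma$ and $A\subseteq\Gamma$,
\[
|K^t(\gamma,A)-\pi(A)|\leq(1-\alpha)^t.
\]
\end{corollary}

\begin{remark}
The proof of \eqref{eq:tv} uses only that the support of $\pi$ is closed
under setting a coordinate to $0$. It therefore allows some weights to
vanish, as happens under gating, provided that every $\eta_i(0)$ is
positive and $\Gamma$ is replaced by the support of $\pi$. Note also that
$\alpha$ and $N\beta$ can be very small. These bounds give a geometric rate
for each fixed problem, and we make no claim of a mixing time polynomial in
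$P$ and $M$.
\end{remark}

\section{Numerical Example}\label{sec:ex}

Take $P=2$, $M=1$ and all weights equal, so that $N=8$. Then
$K(\gamma,\gamma')$ depends only on whether $\gamma_2=1$ and whether
$\gamma'_1=1$. A sweep ends with $\gamma'_2=1$ with probability $2/9$ if
$\gamma_2\neq1$, and with probability $1/3$ otherwise. The entries of $K$
and $K^2$ are as follows.
\[
\begin{array}{c|cc|cc}
&\multicolumn{2}{c|}{K}&\multicolumn{2}{c}{K^2}\\
&\gamma'_1\neq1&\gamma'_1=1&\gamma'_1\neq1&\gamma'_1=1\\ \hline
\gamma_2\neq1&1/9&1/6&10/81&7/54\\
\gamma_2=1&1/6&0&7/54&1/9
\end{array}
\]
Hence $\beta=1/9$ and $\alpha=4/9$. Over two sweeps, the original bound
\eqref{eq:vvh} shrinks by the factor $7/9$, the bound of
Corollary~\ref{cor:explicit} by $25/81$, and \eqref{eq:tv} by $1/9$.

\section{Conclusions}\label{sec:concl}

Exponential convergence of the GLMB Gibbs sampler follows from the
definition of a Gibbs update and the fact that declaring an object
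undetected never creates an association conflict. The resulting proof needs
no general convergence theory and sharpens the original bound. Determining
how the true mixing time depends on the association weights would require
finer methods.

\section{Appendix: Mathematical Proofs}

\textbf{Proof of Proposition~\ref{prop:joint}:} Condition on $(I,\xi)$. The
objects start independently and evolve independently. At the next time,
therefore, each label $\ell\in I\cup\mathbb B_+$ is independently present
with probability $r^{(\xi)}(\ell)$, and if present has state density
$\bar p^{(\xi)}(\cdot,\ell)$. No other label occurs. At a state $\mathbf X$
with distinct labels and label set $I_+\subseteq I\cup\mathbb B_+$, the
predicted density is thus
\[
[1-r^{(\xi)}]^{(I\cup\mathbb B_+)-I_+}
\prod_{(x,\ell)\in\mathbf X}r^{(\xi)}(\ell)\,\bar p^{(\xi)}(x,\ell).
\]
Average over $(I,\xi)$ with weights $\omega^{(I,\xi)}$ and, following
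Bayes' rule, multiply by \eqref{eq:lik}. Substituting
$\bar p^{(\xi)}\psi^{(j)}=\bar\psi^{(\xi,j)}p^{(\xi,j)}$ from
\eqref{eq:single} in each factor gives \eqref{eq:joint} and
\eqref{eq:weight}. $\square$

\medskip
\textbf{Proof of Proposition~\ref{prop:main}:} Given
$\gamma,\gamma'\in\Gamma$, replace the entries of $\gamma$ by zeros from
left to right, and then write in those of $\gamma'$ from left to right.
Every vector on this path is $\gamma$ or $\gamma'$ with some entries set to
zero, and so lies in $\Gamma$. By \eqref{eq:Kn} each move has positive
probability. Hence $\beta>0$.

If $C$ is the $n$-class of $\gamma'$, then
$(\pi K_n)(\gamma')=\sum_{\gamma\in C}\pi(\gamma)\pi(\gamma')/\pi(C)
=\pi(\gamma')$. Hence $\pi K=\pi$.

Let $J$ be the $N\times N$ matrix of ones. The matrix $D=K^2-\beta J$ is
non-negative, with row sums $1-N\beta$. For any probability row vector
$\mu$ we have $(\mu-\pi)J=0$, and so
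\begin{equation}\label{eq:key}
\mu K^2-\pi=(\mu-\pi)K^2=(\mu-\pi)D.
\end{equation}
Write $t=2m+s$ with $s\in\{0,1\}$, and take $\mu=K^s(\gamma,\cdot)$.
Applying \eqref{eq:key} $m$ times gives
\[
K^t(\gamma,\cdot)-\pi=\mu D^m-\pi D^m.
\]
Both vectors on the right are non-negative with total mass $(1-N\beta)^m$.
Their sums over $A$ both lie in $[0,(1-N\beta)^m]$, which proves
\eqref{eq:tv}. Since $N\geq|\{-1,0\}^P|\geq2$, taking $A=\{\gamma'\}$ gives
\eqref{eq:vvh}. $\square$

\medskip
\textbf{Proof of Corollary~\ref{cor:explicit}:} A value $j\leq0$ is never
taken, so by Proposition~\ref{prop:cond} the update $K_n$ chooses it with
probability at least $q_n(j)$. Define $\nu(\zeta)=\prod_nq_n(\zeta_n)$ for
$\zeta\in\{-1,0\}^P$, and $\nu=0$ elsewhere on $\Gamma$. Then
$K(\gamma,\zeta)\geq\nu(\zeta)$ for all $\gamma,\zeta$, and $\nu$ has total
mass $\alpha$. Subtracting $\nu$ from each row of $K$ leaves a non-negative
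matrix $E$ with row sums $1-\alpha$. As in \eqref{eq:key},
$\mu K-\pi=(\mu-\pi)E$ for every probability vector $\mu$. Hence
$\mu K^t-\pi=\mu E^t-\pi E^t$, a difference of two non-negative vectors of
mass $(1-\alpha)^t$. Take $\mu$ concentrated at $\gamma$ and sum over $A$.
$\square$

\end{document}
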